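\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\GRN}{\mathrm{GRN}}

\title{Accelerated Newton Boosting with Near-Optimal Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton boosting, the algorithm behind the main libraries for Gradient Boosting Decision Trees (GBDTs), replaces each Newton step by a weak learner. For convex losses with Lipschitz Hessians, Zozoulenko, Falkowski, Cass and Gonon proved that a gradient regularized version has error $\cO(\gamma^{-12}k^{-2})$ after $k$ weak learners with weak gradient edge $\gamma$. We first improve this to $\cO(\gamma^{-4}k^{-2})$, for the same algorithm under the same hypotheses, and show that the new bound is tight. We then accelerate the algorithm by fitting its weak learners to the loss plus an $\ell_2$-penalty anchored at an extrapolated ensemble. The resulting rate is $(\gamma^2k)^{-7/2}$, up to a factor $2^{\cO(\log^*k)}$, where $\log^*$ is the iterated logarithm. A lower bound of order $(\gamma^2k)^{-7/2}$ for deterministic boosting schemes shows that the exponents of both $k$ and $\gamma$ are optimal. Finally, modifying the loss is necessary: if weak learners are fitted only to its true gradients, no scheme can beat the rate $k^{-2-\frac3\pi\arcsin\gamma}$.
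\end{abstract}

\section{Introduction}

GBDT libraries such as XGBoost \cite{xgb} grow an ensemble by fitting each new tree to a quadratic model of the loss. A tree captures only a small part of the Newton direction, so the classical theory of Newton's method does not apply. Zozoulenko et al.\ \cite{grnb} modelled this situation as Restricted Newton Descent on a Hilbert space, and analyzed the Gradient Regularized Newton (GRN) method \cite{mish,dn} within it. Their main theorem concerns a convex loss with $2M$-Lipschitz Hessian whose initial sublevel set has radius $\Lambda$. With learning rate $\eta$ and weak gradient edge $\gamma$, it bounds the error after $k$ weak learners by
\begin{equation}\label{eq:old}
\cO\big(M\Lambda^3/(\eta^2\gamma^{12}k^2)\big)
\end{equation}
plus an exponentially decaying term \cite[Theorem 4.6]{grnb}.

With exact steps, the optimal rate on this class is $k^{-7/2}$ \cite{ms,ass,kg,carmon}. The methods that attain it use accurate linear solves and add exact gradients to their iterates, and a weak learner supplies neither. The authors of \cite{grnb} ask whether boosting can reach even $k^{-3}$, and whether the power $\gamma^{12}$ can be lowered. Both questions are part of a larger one: how many weak learners does second-order convex optimization need?

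\medskip\noindent\textbf{Contributions:} We determine this number up to a factor that grows more slowly than any fixed iterate of the logarithm.
\begin{itemize}
\item For the \textbf{unmodified GRN scheme}, we replace $\gamma^{12}$ by $\gamma^4$ in \eqref{eq:old} and give a matching example (Theorem \ref{thm:grn}, Proposition \ref{prop:tight}).
\item Our main result is an \textbf{accelerated scheme}, built entirely from GRN steps on $\ell_2$-penalized losses. Started within distance $R$ of a minimizer, it has error $MR^3\,2^{\cO(\log^*k)}/(\eta\gamma^2k)^{7/2}$ after a logarithmic burn-in (Theorem \ref{thm:acc}). It needs neither a bounded sublevel set nor a bounded Hessian.
\item We prove a \textbf{lower bound} of order $MR^3/(1+\gamma^2k)^{7/2}$, which holds even if weak learners may be fitted to arbitrary targets (Theorem \ref{thm:lower}).
\item We show that \textbf{momentum alone is not enough}. With unmodified gradients, the best possible exponent of $k$ tends to $2$ as $\gamma\to0$ (Theorem \ref{thm:plain}).
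\end{itemize}

\subsection{Related Literature}

\textbf{Convergence Rates in Boosting:} Edge conditions in Hilbert space were used for first-order boosting in \cite{gb}, and Lu et al.\ \cite{lu} obtained $\cO(k^{-2})$ for smooth losses with momentum. Besides \cite{grnb}, the closest work is its sequel \cite{aicn}. It proves a rate $\cO(\Theta^{-4}k^{-2})$ for a damped Newton scheme, where $\Theta$ is a cosine angle averaged along the path. That result assumes semi-strong self-concordance and a positive definite Hessian, so it does not cover the class studied here. We take the idea of path-averaged edges from it. We know of no earlier rate beyond $k^{-2}$ for Newton boosting on this class.

\smallskip\noindent\textbf{Accelerated Newton Methods:} Nesterov \cite{nes} proved the rate $k^{-3}$ and used restarts for strongly convex losses. Monteiro and Svaiter \cite{ms} reached $k^{-7/2}$ up to a logarithm, which was removed in \cite{kg,carmon}. Doikov \cite{doikov} recently obtained $k^{-3}$ with one linear solve per iteration, allowing a residual of the order of the squared step length. A weak learner is much cruder: it is an inexact Newton step \cite{des} with forcing term $\sqrt{1-\gamma^2}$, typically close to one. Our outer loop is the inexact accelerated proximal point method \cite{guler,srb}, used as in Catalyst \cite{catalyst}. Fixing the proximal parameters in advance and amortizing the inner work is an idea of Kovalev and Gasnikov \cite{kg}.

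\smallskip\noindent\textbf{Lower Bounds:} Our hard losses are chains revealed by a resisting oracle, as in \cite{ass}. Related lower bounds are known for first-order methods with contractive compression \cite{he} and, through chains of blocks, for lazy Hessians \cite{lazy}. Vasin and Gasnikov \cite{vg} show that a fixed relative gradient error rules out the accelerated first-order rate. Theorem \ref{thm:plain} is a second-order result of that kind, and its angle estimate is a case of the Helson--Szeg\H{o} argument \cite{hs}.

\section{Newton Boosting as Optimization with Weak Steps}\label{sec:setup}

This section restates the framework of \cite{grnb} in a form that also covers schemes with momentum. Let $\cH$ be a real Hilbert space and $F_0\in\cH$ the initial value.

\begin{assumption}\label{ass}
The loss $L:\cH\to\mathbb R$ is convex and twice Fr\'echet differentiable, its Hessian is $2M$-Lipschitz with $M>0$, and it has a minimizer $F^*$.
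\end{assumption}

Assumption \ref{ass} is in force throughout. With $g=\nabla L(F)$ and $H=\nabla^2L(F)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
\|\nabla L(F+f)-g-Hf\|&\le M\|f\|^2,\\
L(F+f)-L(F)&\le\ip gf+\tfrac12\ip f{Hf}+\tfrac M3\|f\|^3.
\end{aligned}
\end{equation}
We say that $L$ has \textbf{sublevel radius} $\Lambda$ if $L(F)\le L(F_0)$ implies $\|F-F^*\|\le\Lambda$.

\begin{definition}\label{def:weak}
An \textbf{ensemble} is $F_0$ plus a linear combination of the weak steps obtained so far. A \textbf{query} consists of an ensemble $F$, an operator $K=\nabla^2L(F)+\lambda I$ with $\lambda>0$, and a target $b\in\cH$. An answer $f\in\cH$ is a \textbf{weak step with edge} $\gamma\in(0,1]$ if
\begin{equation}\label{eq:weak}
\ip{b+Kf}{f}=0,\qquad\|b+Kf\|^2\le(1-\gamma^2)\|b\|^2.
\end{equation}
The query is \textbf{plain} if $b=\nabla L(F)$.
\end{definition}

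The first condition in \eqref{eq:weak} says that $f$ minimizes $\ip bf+\frac12\ip f{Kf}$ among its own multiples. It holds for a minimizer over any scalable family, and for any tree with optimal leaf values \cite[Remark 4.8]{grnb}. The second condition is the weak gradient edge of \cite[Definition 4.3]{grnb}. We write $\|f\|_K^2=\ip f{Kf}$ and $\ln^+=\max\{\ln,0\}$. The symbols $\lesssim$ and $\cO$ hide absolute constants.

\section{A Sharp Rate for Gradient Regularized Restricted Newton}\label{sec:grn}

Fix $\eta\in(0,1]$ and $C\ge1$. At iteration $k$, the GRN scheme of \cite{grnb} sets $g_k=\nabla L(F_k)$ and $\lambda_k=C\sqrt{M\|g_k\|}$. It makes the plain query at $F_k$ with $\lambda=\lambda_k$, receives a weak step $f_k$ with edge $\gamma_k$, and sets $F_{k+1}=F_k+\eta f_k$. It stops if $g_k=0$. We show that one number, the normalized squared step length, controls both the loss and the gradient. The proofs for this section are in Appendices \ref{app:grn} and \ref{app:noisy}.

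\begin{proposition}[One Step]\label{prop:step}
Let $q_k=\lambda_k^2\|f_k\|^2/\|g_k\|^2$. Then
\begin{align}
L(F_k)-L(F_{k+1})&\ge\frac{2\eta q_k}{3C\sqrt M}\|g_k\|^{3/2},\label{eq:dec}\\
\|g_{k+1}\|&\le\Big(1+\frac\eta2(3q_k-\gamma_k^2)\Big)\|g_k\|.\label{eq:grad}
\end{align}
\end{proposition}

Inequality \eqref{eq:dec} is contained in \cite[Proposition 4.2]{grnb}. The gain is in \eqref{eq:grad}, where the corresponding estimate of \cite{grnb} has $\sqrt{q_k}$ in place of $q_k$. It comes from the orthogonality in \eqref{eq:weak}.

\begin{theorem}[\textbf{Global Rate for GRN}]\label{thm:grn}
Let $k\ge1$ and $\Gamma_k=\eta\sum_{j<k}\gamma_j^2$. If $L$ has sublevel radius $\Lambda$, then
\begin{equation}\label{eq:grnrate}
L(F_k)-L(F^*)\le\max\Big\{\frac{324\,C^2M\Lambda^3}{\Gamma_k^2},\ \Lambda\|g_0\|e^{-\Gamma_k/4}\Big\}.
\end{equation}
If $L$ is $\mu$-strongly convex, then from any initial value
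\begin{equation}\label{eq:grnlin}
\|g_k\|\le\|g_0\|\exp\Big(\frac{9C\sqrt{M\|g_0\|}}{2\mu}-\frac{\Gamma_k}2\Big).
\end{equation}
\end{theorem}

If all edges are at least $\gamma$, then $\Gamma_k\ge\eta\gamma^2k$, and \eqref{eq:grnrate} improves \eqref{eq:old} by a factor $\gamma^8$. The dependence on every parameter in the leading term is now exact.

\begin{proposition}[Tightness]\label{prop:tight}
Let $M,\Lambda>0$ and $\eta\gamma^2k\ge C$. There are a loss on $\mathbb R^2$ with sublevel radius $\Lambda$ and weak steps with edge $\gamma$ for which GRN has $L(F_k)-L(F^*)\ge C^2M\Lambda^3/(64\eta^2\gamma^4k^2)$.
\end{proposition}

\section{Accelerated Restricted Newton}\label{sec:acc}

To go beyond $k^{-2}$, we keep the GRN step and change the loss to which it is applied.

\begin{definition}
An \textbf{anchored loss} is a function $\Phi=L+\frac\mu2\|\cdot-Y\|^2+\text{const}$, where $\mu\ge0$ and $Y$ is an ensemble.
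\end{definition}

An anchored loss has a $2M$-Lipschitz Hessian, and a GRN step on it is a query in the sense of Definition \ref{def:weak}. Adding a second penalty gives another anchored loss, whose anchor is a convex combination of the two. Let $\GRN(\Phi,F,G)$ denote the result of running GRN with $C=1$ on $\Phi$ from $F$ until $\|\nabla\Phi\|\le G$.

Algorithm \ref{alg} has three routines. $\Acc$ applies momentum to proximal steps, and $\Prox$ computes those steps. The loss at an extrapolated anchor can be large even when the proximal point is nearby, so $\Prox$ starts with a strong penalty and halves it repeatedly. $\Solve$ restores a small gradient after each halving. Every proximal step carries a logarithmic overhead. We therefore take fewer and harder proximal steps, and accelerate those recursively to a depth $J$. For $J=1$ the inner solver is GRN itself.

\begin{algorithm}[ht]
\caption{Accelerated Restricted Newton}\label{alg}
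$\Acc_J(\Phi,X_0,R,\varepsilon)$, for $J\ge1$ and $0<\varepsilon\le MR^3$:
\begin{enumerate}\itemsep0pt
\item Set $x=\sqrt{MR^3/\varepsilon}$, \ $\bar x=(1+\frac37\ln x)^{7/3}$, \ $T=\lceil(x/\bar x)^{4/7}\rceil$.
\item Set $\nu=\varepsilon T^2/(6R^2)$, \ $\xi=R/(T+1)^2$, \ $Y_1=X_0$.
\item For $t=1,\dots,T$: \ $X_t\leftarrow\Prox_{J-1}(\Phi,Y_t,\nu,\xi)$, \ $Y_{t+1}\leftarrow X_t+\frac{t-1}{t+2}(X_t-X_{t-1})$.
\item Return $X_T$.
\end{enumerate}
$\Prox_J(\Phi,Y,\nu,\xi)$, for $J\ge0$:
\begin{enumerate}\itemsep0pt
\item Set $\nu_i=2^i\nu$ and $\Phi_i=\Phi+\frac{\nu_i}2\|\cdot-Y\|^2$. Take the least $m\ge0$ with $\nu_m^2\ge M\|\nabla\Phi(Y)\|$.
\item Set $F=Y$. For $i=m-1,\dots,0$: \ $F\leftarrow\Solve_J(\Phi_i,\nu_i,F)$.
\item Return $\GRN(\Phi_0,F,\nu\xi)$.
\end{enumerate}
$\Solve_J(\Phi,\mu,F)$, for $J\ge0$ and $\mu$-strongly convex $\Phi$:
\begin{enumerate}\itemsep0pt
\item Set $R=\|\nabla\Phi(F)\|/\mu$.
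\item While $J\ge1$ and $MR>9\mu$: \ $F\leftarrow\Acc_J(\Phi,F,R,\mu R^2/8)$, \ $R\leftarrow R/2$.
\item Return $\GRN(\Phi,F,\mu^2/M)$.
\end{enumerate}
\end{algorithm}

\subsection{Convergence of the Accelerated Scheme}

For $y\ge1$, let $\ell_0(y)=y$ and $\ell_{J+1}(y)=1+\ln\ell_J(y)$. Let $\log^*y$ be the least $J\ge1$ with $\ell_J(y)\le10$. For $y\ge2$ this is at most the usual iterated logarithm, because $1+\ln t\le\log_2t$ for $t\ge10$.

\begin{theorem}[\textbf{Accelerated Global Rate}]\label{thm:acc}
There is an absolute constant $c\ge1$ with the following property. Let $R\ge\|F_0-F^*\|$, $0<\varepsilon\le MR^3$, $\eta\in(0,1]$ and $J\ge1$, and put $n=(MR^3/\varepsilon)^{2/7}$. Suppose that every weak step received by $\Acc_J(L,F_0,R,\varepsilon)$ has edge $\gamma$. Then it returns an ensemble $F$ with $L(F)-L(F^*)\le\varepsilon$, using at most
\[
\frac1{\eta\gamma^2}\Big(c^J\,n\,\ell_J(n)+c\ln^+\frac{\|\nabla L(F_0)\|}{MR^2}\Big)
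\]
weak steps in total. For $J=\log^*n$, the first term in parentheses is $n\,2^{\cO(\log^*n)}$.
\end{theorem}

The proof, in Appendix \ref{app:acc}, is an induction on $J$ whose base case is \eqref{eq:grnlin}. The algorithm does not need to know $\gamma$.

\begin{remark}
Given a budget of $k$ weak learners, put $\Gamma=\eta\gamma^2k$. Suppose that $\Gamma$ exceeds a suitable absolute multiple of $1+\ln^+(\|\nabla L(F_0)\|/(MR^2))$. Then the choice $J=\log^*\Gamma$, $n=\Gamma/(20c^J)\ge1$ stays within the budget and gives
\[
L(F)-L(F^*)\le\frac{MR^3}{(\eta\gamma^2k)^{7/2}}\,2^{\cO(\log^*\Gamma)}.
\]
This improves on \eqref{eq:old} in the powers of both $k$ and $\gamma$. One may always take $R=\Lambda$.
\end{remark}

\section{Lower Bounds for Restricted Newton Schemes}\label{sec:lower}

A \textbf{scheme} is a deterministic procedure that evaluates $L$, $\nabla L$ and $\nabla^2L$ at finitely many ensembles, makes queries, and outputs an ensemble. Only queries are counted, and all other computation is free. Momentum, line searches, reweighting of old trees and exact linear solves are thus allowed. The proofs for this section are in Appendix \ref{app:lower}.

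\begin{theorem}[\textbf{Lower Bound I}]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For all $M,\Lambda>0$, $\gamma\in(0,1]$ and $k\ge1$, and every scheme on $\cH=\ell^2$ making $k$ queries, there are a loss with sublevel radius $\Lambda$ and weak steps with edge $\gamma$ such that the output $F$ satisfies
\[
L(F)-L(F^*)\ge\frac{c_0M\Lambda^3}{(1+\gamma^2k)^{7/2}}.
\]
\end{theorem}

For large $n$, order $n/\gamma^2$ weak learners are therefore necessary. Theorem \ref{thm:acc} with $\eta=1$ matches this up to $2^{\cO(\log^*n)}$, a factor independent of $\gamma$. The next result explains why that theorem assumes the edge on anchored losses.

\begin{theorem}[\textbf{Lower Bound II}]\label{thm:plain}
For each $\gamma\in(0,1]$ there is $c_\gamma>0$ with the following property. For all $M,\Lambda>0$ and $k\ge1$, there are a loss on $\ell^2$ with sublevel radius $\Lambda$ and a rule for answering plain queries with edge $\gamma$ such that, after $k$ plain queries, every ensemble $F$ satisfies
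\[
L(F)-L(F^*)\ge c_\gamma M\Lambda^3\,k^{-2-\frac3\pi\arcsin\gamma}.
\]
\end{theorem}

In particular, plain queries cannot give the rate $k^{-3}$ when $\gamma<\sqrt3/2$. Our last observation is elementary. It shows that the additive logarithm in Theorem \ref{thm:acc} is needed when $\gamma^2\le\frac12$. It also confirms, for worst-case weak steps with $\gamma<1$, the conjecture in \cite{grnb} that superlinear rates are unattainable.

\begin{proposition}\label{prop:linear}
Let $L=\frac\mu2\|\cdot-F^*\|^2$ on $\ell^2$ with $\mu>0$, and let $R=\|F_0-F^*\|$. Arbitrary queries can be answered with edge $\gamma$ so that, for all $k$, every ensemble after $k$ queries has $L(F)-L(F^*)\ge\frac12R\|\nabla L(F_0)\|(1-\gamma^2)^k$.
\end{proposition}

\section{Practical Considerations}

For an empirical risk, an anchor changes only the sample statistics passed to the tree builder. Let $g_{(i)}$ and $h_{(i)}$ be the gradient and Hessian of the loss at the sample $x_i$. A GRN step on $\Phi=L+\frac\mu2\|\cdot-Y\|^2$, with $\lambda=\sqrt{M\|\nabla\Phi(F)\|}$, gives a leaf containing the samples $S$ the value
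\[
-\Big(\sum_{i\in S}h_{(i)}+|S|(\mu+\lambda)I\Big)^{-1}\sum_{i\in S}\big(g_{(i)}+\mu(F(x_i)-Y(x_i))\big).
\]
Extrapolation only reweights existing trees. Theorem \ref{thm:acc} therefore bounds both the number of trees fitted and the size of the final model.

\section*{Conclusion, Limitations, and Future Work}

For convex losses with Lipschitz Hessians, GRN boosting has worst-case rate $(\gamma^2k)^{-2}$. Anchoring the loss raises the exponent to $7/2$, and no deterministic scheme can raise it further.

As in \cite{grnb}, the edge is an assumption on the subproblems that are actually solved. For Algorithm \ref{alg} these are anchored, so the assumption is not implied by an edge along the GRN trajectory. The lower bounds use adversarial, iteration-dependent weak learners on general Hilbert space losses, and they leave room for faster rates with particular tree classes or separable risks. The accelerated scheme takes $M$ and $R$ as inputs. Its constants are not optimized, and we have not tested it numerically. It remains open whether the factor $2^{\cO(\log^*n)}$ can be removed, and whether plain queries can attain the exponent in Theorem \ref{thm:plain}.

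\appendix

\section{Convergence Proofs for the Gradient Regularized Scheme}\label{app:grn}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Drop the index $k$, and write $H=\nabla^2L(F)$ and $r=g+Hf+\lambda f$. By \eqref{eq:weak}, $\lambda\|f\|^2\le\|f\|_K^2=-\ip gf$. Hence $\lambda\|f\|\le\|g\|$, and $M\|f\|\le\lambda$ because $\lambda^2\ge M\|g\|$. By \eqref{eq:taylor},
\[
L(F+\eta f)-L(F)\le-\eta\lambda\|f\|^2-\big(\eta-\tfrac{\eta^2}2\big)\ip f{Hf}+\tfrac{\eta^3}3M\|f\|^3\le-\tfrac23\eta\lambda\|f\|^2.
\]
This is \eqref{eq:dec}, since $\lambda\|f\|^2=q\|g\|^2/\lambda$. Again by \eqref{eq:taylor},
\[
\nabla L(F+\eta f)=(1-\eta)g+\eta(r-\lambda f)+E,\qquad\|E\|\le\eta^2M\|f\|^2\le\eta q\|g\|.
\]
As $r\perp f$, we have $\|r-\lambda f\|\le\sqrt{1-\gamma^2+q}\,\|g\|\le(1+\frac{q-\gamma^2}2)\|g\|$. The triangle inequality now gives \eqref{eq:grad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grn}]
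Let $\delta_j=L(F_j)-L(F^*)$ and $Q=\eta\sum_{j<k}q_j$. The $\delta_j$ are nonincreasing, and we may assume $\delta_k>0$. Multiplying the bounds \eqref{eq:grad} gives
\begin{equation}\label{eq:Q}
\|g_k\|\le\|g_0\|\exp\big((3Q-\Gamma_k)/2\big).
\end{equation}
Suppose that $L$ has sublevel radius $\Lambda$, so that $\delta_j\le\Lambda\|g_j\|$. By convexity of $t^{-1/2}$ and \eqref{eq:dec},
\[
\delta_{j+1}^{-1/2}-\delta_j^{-1/2}\ge\frac{\delta_j-\delta_{j+1}}{2\delta_j^{3/2}}\ge\frac{\eta q_j}{3C\sqrt{M\Lambda^3}}.
\]
Summing yields $Q^2\delta_k\le9C^2M\Lambda^3$. If $Q\ge\Gamma_k/6$, this gives the first term of \eqref{eq:grnrate}. Otherwise \eqref{eq:Q} gives the second.

If $L$ is $\mu$-strongly convex, then $\|g_j\|^2\ge2\mu\delta_j$. By concavity of $t^{1/4}$ and \eqref{eq:dec},
\[
\delta_j^{1/4}-\delta_{j+1}^{1/4}\ge\frac{\delta_j-\delta_{j+1}}{4\delta_j^{3/4}}\ge\frac{\eta q_j(2\mu)^{3/4}}{6C\sqrt M}.
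\]
Summing and using $\delta_0\le\|g_0\|^2/(2\mu)$ gives $Q\le3C\sqrt{M\|g_0\|}/\mu$. Insert this in \eqref{eq:Q}.
\end{proof}

\section{Convergence Proof for the Accelerated Scheme}\label{app:acc}

The \textbf{cost} of a call is $\eta\gamma^2$ times the number of weak steps it uses. For a $\mu$-strongly convex anchored loss $\Phi$ and a starting point $F$, put $\sigma=\sqrt{M\|\nabla\Phi(F)\|}/\mu$. By \eqref{eq:grnlin},
\begin{equation}\label{eq:cost}
\text{cost of }\GRN(\Phi,F,G)\le1+9\sigma+2\ln^+(\|\nabla\Phi(F)\|/G).
\end{equation}
For $G=\mu^2/M$ this is at most $13(1+\sigma)$.

Define $\phi_J(y)=y^{4/7}\ell_J(y^{3/7})$ for $y\ge1$. By induction, $\ell_J\ge1$ is nondecreasing and $\ell_J(ay)\le a\ell_J(y)$ for $a\ge1$. Hence
\begin{equation}\label{eq:phi}
a^{4/7}\phi_J(y)\le\phi_J(ay)\le a\,\phi_J(y)\qquad(a,y\ge1).
\end{equation}
We prove the following statement by induction on $J$, with constants $A_J\ge1$:
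\[
(\mathrm S_J)\qquad\text{every call of $\Solve_J$ costs at most }A_J\,\phi_J(1+\sigma).
\]
Since $\phi_0(y)=y$, statement $(\mathrm S_0)$ holds with $A_0=13$.

\subsection{Proximal Steps}

\begin{lemma}\label{lem:prox}
Assume $(\mathrm S_J)$. Let $r$ be the distance from $Y$ to the minimizer of $\Phi+\frac\nu2\|\cdot-Y\|^2$, and let $\rho=\sqrt{Mr/\nu}$. Then the cost of $\Prox_J(\Phi,Y,\nu,\xi)$ is
\[
\lesssim A_J\,\phi_J(1+\rho)+\ln^+\frac{M\|\nabla\Phi(Y)\|}{\nu^2}+\ln^+\frac\nu{M\xi}.
\]
\end{lemma}
\begin{proof}
Let $P_i$ minimize $\Phi_i$. Adding $\Phi_i(P_i)\le\Phi_i(P_0)$ and $\Phi_0(P_0)\le\Phi_0(P_i)$ shows that $\|P_i-Y\|\le r$.

On entering pass $i$ we have $\|\nabla\Phi_{i+1}(F)\|\le\nu_{i+1}^2/M$, by the choice of $m$ or by the stopping rule of the previous pass. Strong convexity then gives $\|F-Y\|\le r+2\nu_i/M$. Since $\nabla\Phi_i(F)=\nabla\Phi_{i+1}(F)-\nu_i(F-Y)$, we get $\|\nabla\Phi_i(F)\|\le6\nu_i^2/M+\nu_ir$. The call in pass $i$ therefore has $\sigma^2\le6+y_i^2$, where $y_i=2^{-i/2}\rho$.

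If $y_i^2\le3$, then $\sigma\le3$. The while loop of $\Solve_J$ is skipped, and the pass costs at most $52$. Otherwise $1+\sigma\le3y_i$, and by \eqref{eq:phi} the pass costs at most $3A_J2^{-2i/7}\phi_J(\rho)$. All passes together thus cost $\lesssim m+A_J\phi_J(1+\rho)$, and $m\le1+\ln^+(M\|\nabla\Phi(Y)\|/\nu^2)$. The last call starts with $\|\nabla\Phi_0(F)\|\le\nu^2/M$. By \eqref{eq:cost}, it costs at most $10+2\ln^+(\nu/(M\xi))$.
\end{proof}

\subsection{Momentum}

\begin{lemma}\label{lem:acc}
Assume $(\mathrm S_{J-1})$, and let $\Phi$ have a minimizer $X^*$ with $\|X_0-X^*\|\le R$. Then the output of $\Acc_J(\Phi,X_0,R,\varepsilon)$ satisfies $\Phi(X_T)-\Phi(X^*)\le\varepsilon$ and $\|\nabla\Phi(X_T)\|\le\frac43MR^2$. The cost is
\[
\lesssim A_{J-1}\,\phi_J(x)+\ln^+\frac{\|\nabla\Phi(X_0)\|}{MR^2}.
\]
\end{lemma}
\begin{proof}
Since $1\le\bar x\le x$, we have
\begin{equation}\label{eq:par}
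1\le T\le2(x/\bar x)^{4/7}\le2x,\qquad\frac{MR}\nu=\frac{6x^2}{T^2}\in\big[\tfrac32,\,6x^2\big].
\end{equation}

\textbf{Accuracy.} This part is the standard argument of \cite{guler,srb}. Put $g_t=\nabla\Phi(X_t)$, $\delta_t=\Phi(X_t)-\Phi(X^*)$ and $\theta_t=2/(t+1)$. Define $Z_t$ by $Z_0=X_0$ and $X_t=(1-\theta_t)X_{t-1}+\theta_tZ_t$, and let $d_t=\|Z_t-X^*\|$. The momentum rule gives $Y_t=(1-\theta_t)X_{t-1}+\theta_tZ_{t-1}$, so $X_t-Y_t=\theta_t(Z_t-Z_{t-1})$. By the stopping rule of $\Prox$,
\[
g_t=e_t-\nu\theta_t(Z_t-Z_{t-1}),\qquad\|e_t\|\le\nu\xi.
\]
Convexity gives $\delta_t\le(1-\theta_t)\delta_{t-1}+\theta_t\ip{g_t}{Z_t-X^*}$. Multiply by $2/(\nu\theta_t^2)$ and use $2\ip{Z_t-Z_{t-1}}{Z_t-X^*}=d_t^2-d_{t-1}^2+\|Z_t-Z_{t-1}\|^2$ to obtain
\[
\frac{(t+1)^2}{2\nu}\delta_t+d_t^2+\frac{(t+1)^2}4\|X_t-Y_t\|^2\le\frac{t^2-1}{2\nu}\delta_{t-1}+d_{t-1}^2+(t+1)\xi d_t.
\]
Let $d=\max_{0\le t\le T}d_t$. Since $\xi\sum_{t=1}^T(t+1)\le R$, summing up to each $t\le T$ shows that $d^2\le R^2+Rd$. Hence $d\le2R$, and summing up to $T$ gives
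\begin{equation}\label{eq:move}
\delta_T\le\frac{6\nu R^2}{(T+1)^2}\le\varepsilon,\qquad\sum_{t=1}^T(t+1)^2\|X_t-Y_t\|^2\le12R^2.
\end{equation}

\textbf{Gradients.} By \eqref{eq:move} and \eqref{eq:par}, for $t\ge1$ we have $\|g_t\|\le\nu(\sqrt3R+\xi)\le2\nu R\le\frac43MR^2$. Each $X_t$ is a convex combination of $Z_0,\dots,Z_t$, so $\|X_t-X_{t-1}\|\le4R$. Let $\beta=\frac{t-1}{t+2}$, and expand both $\nabla\Phi(Y_{t+1})$ and $g_{t-1}$ around $X_t$ by \eqref{eq:taylor}. The Hessian terms cancel, leaving
\[
\|\nabla\Phi(Y_{t+1})-(1+\beta)g_t+\beta g_{t-1}\|\le2M\|X_t-X_{t-1}\|^2.
\]
As $\beta=0$ for $t=1$, it follows that $\|\nabla\Phi(Y_t)\|\le36MR^2$ for all $t\ge2$. By \eqref{eq:par}, the two logarithms in Lemma \ref{lem:prox} are then $\lesssim1+\ln x\lesssim\bar x^{4/7}\le\phi_{J-1}(\bar x)$ at every step. At $t=1$ there is the additional term $\ln^+(\|g_0\|/(MR^2))$.

\textbf{Cost.} Let $r_t$ and $\rho_t$ be the quantities of Lemma \ref{lem:prox} at step $t$. Strong convexity gives $r_t\le\|X_t-Y_t\|+\xi$, so $\sum_t(t+1)^2r_t^2\le25R^2$ by \eqref{eq:move}. By H\"older's inequality,
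\[
\sum_{t=1}^T\sqrt{r_t}\le(25R^2)^{1/4}\Big(\sum_{t=1}^T(t+1)^{-2/3}\Big)^{3/4}\lesssim\sqrt R\,T^{1/4}.
\]
Hence $\sum_t\rho_t\lesssim xT^{-3/4}\le T\bar x$, by \eqref{eq:par} and $T^{7/4}\ge x/\bar x$. By \eqref{eq:phi}, $\phi_{J-1}(y)\le(1+y/\bar x)\phi_{J-1}(\bar x)$ for all $y\ge1$. Therefore
\[
\sum_{t=1}^T\phi_{J-1}(1+\rho_t)\lesssim T\phi_{J-1}(\bar x)\le2x^{4/7}\ell_{J-1}(\bar x^{3/7})=2\phi_J(x),
\]
where we used $\bar x^{3/7}=\ell_1(x^{3/7})$. Summing Lemma \ref{lem:prox} over $t$ completes the proof.
\end{proof}

\subsection{Closing the Induction}

\begin{proof}[Proof of Theorem \ref{thm:acc}]
Assume $(\mathrm S_{J-1})$ and consider a call of $\Solve_J$. Initially $MR/\mu=\sigma^2$. If $\sigma\le3$, the loop is skipped and the cost is at most $52$. Otherwise we claim that, each time the loop condition is tested,
\[
\|F-\operatorname{argmin}\Phi\|\le R,\qquad\|\nabla\Phi(F)\|\le6MR^2.
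\]
At the first test this follows from strong convexity and $\mu<MR$. By Lemma \ref{lem:acc}, a pass produces a gap of at most $\mu R^2/8$, and hence a distance of at most $R/2$. It also produces a gradient of norm at most $\frac43MR^2\le6M(R/2)^2$. This proves the claim.

Pass $i=0,1,\dots$ has $x=\sqrt8\,2^{-i/2}\sigma\ge1$. By Lemma \ref{lem:acc} and \eqref{eq:phi}, it costs $\lesssim A_{J-1}2^{-2i/7}\phi_J(\sigma)$. On exit $MR\le9\mu$, so $M\|\nabla\Phi(F)\|\le486\mu^2$ and the final GRN call costs $\cO(1)$. Thus $(\mathrm S_J)$ holds with $A_J=c_1A_{J-1}$ for an absolute constant $c_1\ge1$, and $A_J=13c_1^J$.

Finally, apply Lemma \ref{lem:acc} to $\Phi=L$. Here $x^{4/7}=n$, so $\phi_J(x)\le n\ell_J(n)$. Every point in the algorithm arises from earlier points by adding a multiple of a weak step or taking an affine combination, so the output is an ensemble.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

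\subsection{Noisy Newton Steps}\label{app:noisy}

All our adversaries add an orthogonal perturbation to the exact step. A query with $b=0$ is answered by $f=0$.

\begin{lemma}\label{lem:noisy}
Let $K\succeq\lambda I$ with $\lambda>0$, let $b\ne0$, and put $s=-K^{-1}b$. Let $z\perp s$ satisfy $Kz=\kappa z$ with $\kappa\ge\lambda$, and set
\[
\tau=\frac{\|s\|_K^2}{\|s\|_K^2+\kappa\|z\|^2},\qquad f=\tau(s+z).
\]
Then $f$ satisfies \eqref{eq:weak} in each of the following cases:
\begin{enumerate}\itemsep0pt
\item[(a)] $\kappa=\lambda$ and $\tau\ge\gamma^2$;
\item[(b)] $\kappa\le\frac32\lambda$ and $\tau=\min\{1,2\gamma^2\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\ip bz=-\ip s{Kz}=0$ and $b+Kf=(1-\tau)b+\tau\kappa z$. The inner product of this vector with $s+z$ is $-(1-\tau)\|s\|_K^2+\tau\kappa\|z\|^2=0$. Since $\|s\|_K^2\le\|b\|^2/\lambda$,
\[
\|b+Kf\|^2=(1-\tau)^2\|b\|^2+\tau(1-\tau)\kappa\|s\|_K^2\le(1-\tau)\big(1-\tau+\tau\kappa/\lambda\big)\|b\|^2.
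\]
In case (a) the factor is $1-\tau$. In case (b) it is at most $1-\tau/2$, and it vanishes if $\tau=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
Let $a=C\Lambda/(4\eta\gamma^2k)\le\Lambda/4$ and $\varphi(F)=\sqrt{a^2+\|F\|^2}$. Take $L=Ma^2\varphi$ and $\|F_0\|=\Lambda$, so that the sublevel radius is $\Lambda$. Differentiating $\nabla^2\varphi=(I-F\otimes F/\varphi^2)/\varphi$ gives $\|\nabla^3\varphi\|\le3\|F\|/\varphi^3\le2/a^2$. Hence Assumption \ref{ass} holds.

Suppose $\|F_j\|\ge\Lambda/2\ge2a$. The gradient is radial and $\|g_j\|\le Ma^2$. The exact step $s$ is radial too, with $\|s\|\le\|g_j\|/\lambda_j\le a/C$. The tangential eigenvalue of the Hessian is $\|g_j\|/\|F_j\|\le\lambda_j/2$. We may therefore answer by Lemma \ref{lem:noisy}(b), with a tangential $z$ of suitable length. Then $\|F_{j+1}\|\ge\|F_j\|-2\eta\gamma^2a/C=\|F_j\|-\Lambda/(2k)$. By induction $\|F_k\|\ge\Lambda/2$, and so $L(F_k)-L(0)\ge Ma^2(\Lambda/2-a)\ge Ma^2\Lambda/4$.
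\end{proof}

From now on $F_0=0$, and $V$ denotes the span of the answers given so far.

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Here $K$ is a multiple of $I$. Answer by Lemma \ref{lem:noisy}(a), with $\tau=\gamma^2$ and $z$ orthogonal to $V$, $s$ and $F^*$. Let $e$ and $w$ be the components of $F^*$ and $s$ orthogonal to $V$. The answer extends $V$ by the direction $w+z$. It thus lowers $\|e\|^2$ by $\ip ew^2/(\|w\|^2+\|z\|^2)\le\gamma^2\|e\|^2$, read as zero if $w=0$. After $k$ answers, $\operatorname{dist}(F^*,V)^2\ge(1-\gamma^2)^kR^2$. Finally, $\|\nabla L(0)\|=\mu R$.
\end{proof}

Replacing $L$ by $aL(\cdot/r)$ with $a,r>0$, and rescaling queries and answers accordingly, preserves \eqref{eq:weak} and the ratio $(L(F)-L(F^*))/(M\Lambda^3)$. In the next two proofs it therefore suffices to bound this ratio for one pair $(M,\Lambda)$ fixed in advance.

\subsection{Proof of Theorem \ref{thm:lower}}

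We build a chain in which each link hides the next one until the ensembles can point well along a distinguished direction. The adversary delays this for about $\gamma^{-2}$ queries per link. Put
\[
m=\lfloor1/(48\gamma^2)\rfloor+1,\qquad p=\lceil k/m\rceil\le1+48\gamma^2k,\qquad n=2p.
\]

\paragraph{Part A: the loss.}
Let $h:\mathbb R\to\mathbb R$ vanish on $(-\infty,0]$ and satisfy $h''(t)=\max\{0,1-|t-1|\}$. Then $h$ is convex, $0\le h'\le1$, $h(1)=\frac16$ and $h'(1)=\frac12$. Moreover $h(t)\ge t-1$, with equality for $t\ge2$.

Let $W_1,\dots,W_n$ be mutually orthogonal, closed, infinite-dimensional subspaces, to be chosen in Part C. For each $j$, fix a unit vector $e_j\in W_j$ and an operator $0\preceq D_j\preceq I$ that vanishes on $W_j^\perp$. We require that $D_je_j=e_j$, and that each of $\frac12,\frac14,\frac18,\dots$ is an eigenvalue of $D_j^2$ of infinite multiplicity. With $x_j=\ip F{e_j}$ and $x_{n+1}=0$, define
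\begin{gather*}
u_j=x_j-x_{j+1},\qquad\omega_j=\sqrt{1+\|D_jF\|^2}-x_j,\qquad\psi_j=h\big(\omega_j-1+h(u_j-\omega_j)\big),\\
B(F)=(\|F\|-3n^{3/2})_+^3,\qquad L=B-\frac{x_1}2+\sum_{j=1}^n\psi_j=B+\sum_{j=1}^n\Big(\psi_j-\frac{u_j}2\Big).
\end{gather*}
The map $(u,\omega)\mapsto\omega+h(u-\omega)$ is convex and nondecreasing in $\omega$. Since $u_j$ is linear and $\omega_j$ is convex, $\psi_j$ and $L$ are convex.

The functions $u_j$, $\omega_j$ and $h$ have bounded first and second derivatives and Lipschitz second derivatives, with absolute constants. By the chain rule, so does $\psi_j$. Each $\psi_j$ depends only on the projection of $F$ onto $W_j\oplus W_{j+1}$, where $W_{n+1}=\{0\}$. The sums over odd and over even $j$ therefore have block diagonal Hessians, with Lipschitz constants independent of $n$. Writing $d=(\|F\|-3n^{3/2})_+\le\|F\|$, for $F\neq0$ we have
\[
\nabla^2B(F)=\frac{3d^2}{\|F\|}I+\Big(6d-\frac{3d^2}{\|F\|}\Big)\frac{F\otimes F}{\|F\|^2}.
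\]
Both coefficients are nonnegative. This Hessian is continuous, vanishes where $d=0$, and has derivative bounded by an absolute constant where $d>0$. Hence $\nabla^2L$ is $2M$-Lipschitz for an absolute constant $M$.

\paragraph{Part B: the minimum.}
We have $\psi_j-u_j/2\ge h(u_j-2)-u_j/2\ge-\frac43$, with equality if $u_j=3$ and $\omega_j\le1$. Both conditions hold for every $j$ at $F^*=3\sum_j(n+1-j)e_j$, where also $B=0$. Hence $L(F^*)=-\frac43n$. If $L(F)\le L(0)=0$, then $B(F)\le\frac43n$, so $\|F\|\le5n^{3/2}$. Thus $L$ has sublevel radius $\Lambda=8n^{3/2}$.

\paragraph{Part C: what the scheme sees.}
Divide the run into stages $1,\dots,p$. Each stage ends with its $m$-th answer, and the last one ends with the $k$-th answer overall. At the start of stage $j$, choose $W_j$ orthogonal to $V$ and to $W_1,\dots,W_{j-1}$, leaving an infinite-dimensional complement. After the last answer, choose $W_{p+1},\dots,W_n$ in the same way.

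During stage $j$, let $U=D_jV$, with orthogonal projection $P_U$. Initially $U=\{0\}$. Part D shows that each answer increases $\|P_Ue_j\|^2$ by at most $12\gamma^2$. By induction, $\|P_Ue_j\|^2\le12\gamma^2(m-1)\le\frac14$ at every evaluation and query of the stage. Every available ensemble $F$ then satisfies
\[
x_j=\ip{D_jF}{e_j}\le\tfrac12\|D_jF\|,\qquad F\perp W_i\quad(i>j).
\]
Consequently $u_j-\omega_j=2x_j-\sqrt{1+\|D_jF\|^2}<0$, and $\psi_j=h(\omega_j-1)$ near $F$. For $i>j$, the outer $h$ in $\psi_i$ has argument $0$ at $F$, where $h$, $h'$ and $h''$ vanish. So the value, gradient and Hessian of $L$ at $F$ equal those of
\[
L_j=B-\frac{x_1}2+\sum_{i<j}\psi_i+h(\omega_j-1).
\]
This function involves only subspaces that are already chosen. The adversary reports its values and derivatives, and these reports agree with the final loss.

\paragraph{Part D: answering a query.}
Consider a query at $F$ in stage $j$, and write $D=D_j$ and $s=-K^{-1}b$. From the form of $L_j$,
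\[
K=\lambda'I+a\Big(D^2-\frac{D^2F\otimes D^2F}{1+\|DF\|^2}\Big)+N,\qquad a=\frac{h'(\omega_j-1)}{\sqrt{1+\|DF\|^2}}\ge0.
\]
Here $\lambda'\ge\lambda$ includes the multiple of $I$ in $\nabla^2B$. The operator $N\succeq0$ annihilates every vector of $W_j$ orthogonal to $e_j$, $F$ and $D^2F$. Let $w$ be the component of $Ds$ orthogonal to $U$. Since $\|w\|\le\|s\|$ and $DF\in U$,
\begin{equation}\label{eq:energy}
\|s\|_K^2\ge\lambda'\|s\|^2+a\operatorname{dist}(Ds,\mathbb R DF)^2\ge(\lambda'+a)\|w\|^2.
\end{equation}
Choose $\vartheta\in\{\frac12,\frac14,\dots\}$ with $\frac{\lambda'}{4(\lambda'+a)}<\vartheta\le\frac{\lambda'}{2(\lambda'+a)}$. Take $z$ with $D^2z=\vartheta z$ that is orthogonal to $V$, $s$ and $e_j$. Then also $z\perp D^2F$, so $Kz=\kappa z$ with $\kappa=\lambda'+a\vartheta\le\frac32\lambda'$. Scale $z$ so that $\tau=\min\{1,2\gamma^2\}$, and answer $f=\tau(s+z)$. Since $K\succeq\lambda'I$, this is a weak step with edge $\gamma$ by Lemma \ref{lem:noisy}(b). By \eqref{eq:energy},
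\[
\|Dz\|^2=\frac\vartheta\kappa\cdot\frac{1-\tau}\tau\|s\|_K^2\ge\frac{1-\tau}{6\tau}\|w\|^2.
\]
The vector $Dz=\sqrt\vartheta\,z$ is orthogonal to $U$, $Ds$ and $e_j$. The answer therefore extends $U$ by the orthogonal direction $w+Dz$. If $w=0$, then $\|P_Ue_j\|^2$ does not change. Otherwise it increases by
\[
\frac{\ip{e_j}w^2}{\|w\|^2+\|Dz\|^2}\le\frac{6\tau}{1+5\tau}\le12\gamma^2,
\]
as required in Part C.

\paragraph{Part E: the final error.}
The output $F$ is orthogonal to $W_{p+1},\dots,W_n$. For $j>p$ we thus have $u_j=0$ and $\psi_j=0$, so $L(F)\ge-\frac43p$. Hence $L(F)-L(F^*)\ge\frac23n$. Since $M\Lambda^3\lesssim n^{9/2}$ and $n\le2+96\gamma^2k$, the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm:plain}}

Identify $\ell^2$ with the Hardy space $H^2$ of power series in $\zeta$ with real coefficients. Let $V_j$ be the polynomials of degree less than $j$, with orthogonal projection $P_j$. Put $\alpha=\frac1\pi\arccos\gamma\in[0,\frac12)$ and $\chi=(1-\zeta)^{-\alpha}\in H^2$.

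\paragraph{Part A: an angle estimate.}
We claim that
\begin{equation}\label{eq:angle}
\|P_j(\chi p)\|\ge\gamma\|\chi p\|\qquad(p\in V_j).
\end{equation}
Almost everywhere on the unit circle, $\bar\chi/\chi=e^{i\varphi}$ with $|\varphi|\le\pi\alpha$. Since $\cos\varphi\ge\gamma$, this gives $|\bar\chi-\gamma\chi|^2\le(1-\gamma^2)|\chi|^2$. Let $q=(I-P_j)(\chi p)\in\zeta^jH^2$. Then $\chi\bar pq\in\zeta H^1$ has mean zero. Integrating against normalized arc length,
\[
\|q\|^2=\int\bar\chi\bar pq=\int(\bar\chi-\gamma\chi)\bar pq\le\sqrt{1-\gamma^2}\,\|\chi p\|\,\|q\|.
\]
This proves \eqref{eq:angle}.

\paragraph{Part B: the loss.}
Let $n=2k$, $x_i=\ip F{\zeta^i\chi}$, $u_i=x_i-x_{i+1}$ and $F'=F-P_nF$. Define the convex loss
\[
L(F)=-x_0+\frac13\sum_{i=0}^{n-1}|u_i|^3+\frac12\|F'\|^2=\sum_{i=0}^{n-1}\Big(\frac{|u_i|^3}3-u_i\Big)-x_n+\frac12\|F'\|^2.
\]
Since $|(1-\zeta)\chi|\le2$ on the circle, the map $F\mapsto u=(u_0,\dots,u_{n-1})$ has norm at most $2$. Hence $\nabla^2L$ is $16$-Lipschitz. On $V_n$ this map is the transpose of the triangular Toeplitz matrix of $(1-\zeta)^{1-\alpha}$. Its inverse is the corresponding matrix of $(1-\zeta)^{\alpha-1}$, whose $i$-th coefficient is $\cO((i+1)^{-\alpha})$. The inverse therefore has norm $\cO(n^{1-\alpha})$.

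The point of $V_n$ with $u=(1,\dots,1)$ shows that $\inf L\le-\frac23n$. On $V_k$ we have $x_i=0$ for $i\ge k$, so $L\ge-\frac23k$ there.

Suppose $L(F)\le L(0)=0$. Using $\frac13|t|^3-t\ge t^2-4$ and $|x_n|\le\|\chi\|\|F'\|$, we find $\|u\|^2+\frac14\|F'\|^2\le4n+\|\chi\|^2$. The image of $P_nF$ under the map above has norm at most $\|u\|+2\|F'\|$. Hence $\|F\|\lesssim\|\chi\|n^{3/2-\alpha}$. A continuous convex function with a nonempty bounded sublevel set attains its minimum. So $F^*$ exists, and $L$ has a sublevel radius $\Lambda\lesssim\|\chi\|n^{3/2-\alpha}$.

\paragraph{Part C: answering a query.}
We keep the first $j$ answers in $V_j$. Consider a plain query at $F\in V_j$ with $j<k$, and put $W=\chi V_{j+1}$. Since $F'=0$ and $u_i=0$ for $i\ge j$, the target $b=\nabla L(F)$ lies in $W$. Likewise $K=K_0+(I-P_n)$, where $K_0-\lambda I\succeq0$ has range in $W$. Thus $s=-K_0^{-1}b\in W$, and $K_0=\lambda I$ on $W^\perp$.

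The spaces $W$ and $V_{j+1}$ have equal dimension. By \eqref{eq:angle}, all singular values of $P_{j+1}:W\to V_{j+1}$ are at least $\gamma$. The same holds for its adjoint $P_W:V_{j+1}\to W$. So there is $z\perp W$ with $s+z\in V_{j+1}$ and $\|s+z\|\le\|s\|/\gamma$. Apply Lemma \ref{lem:noisy}(a) to $K_0$, noting that $\tau\ge\|s\|^2/\|s+z\|^2\ge\gamma^2$. It gives $f\in V_{j+1}$ satisfying \eqref{eq:weak} for $K_0$. Since $Kf=K_0f$, this is a weak step with edge $\gamma$.

After $k$ queries, every ensemble lies in $V_k$ and has error at least $\frac23k$. The ratio of this error to $M\Lambda^3$ is at least $c_\gamma k^{-7/2+3\alpha}$, and $\frac72-3\alpha=2+\frac3\pi\arcsin\gamma$.\qed

\end{document}
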